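# Continuous, Smooth and Analytic Polar Decompositions in a Scalar Product Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ and $N$ be nonsingular matrices defining bilinear or sesquilinear products. Sui and Gondolo obtained a polar decomposition $F=WS$ of every matrix $F$ that equals its double adjoint and has $F^{[M,N]}F$ nonsingular. It involves a sign matrix $\Sigma$ with eigenvalues on the unit circle, which they take to be a primary matrix function of $F^{[M,N]}F$. We ask whether the factors can depend continuously on $F$ over the whole set of such matrices, assumed nonempty. When $\Sigma$ need not be a fixed primary function, we give an explicit $C^\infty$ choice for all $M$ and $N$. We characterize the pairs for which a primary function gives a continuous choice, and we find the exact number of continuous branches needed when $\Sigma^2=I$. A real-analytic choice exists if and only if $M$ and $N$ have no common orthogonal summand of the form $N_0\oplus(-N_0)$. Finally, for $M=N=I_{\lceil n/2\rceil}\oplus(-I_{\lfloor n/2\rfloor})$ and fixed $\kappa>1$, the best worst-case norm of $S$ that a globally continuous choice achieves on the matrices with $\|F\|,\|F^{-1}\|\le\kappa$ is $\kappa^{n+o(n)}$.

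## 1. Introduction

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$. A nonsingular $N\in\mathbb K^{n\times n}$ defines a scalar product $[x,y]_N=x^\#Ny$. Here $X^\#=X^T$ in the real bilinear case (RB) and the complex bilinear case (CB), and $X^\#=\bar X^T$ in the sesquilinear case (SL). No symmetry of $N$ is assumed. Let $M\in\mathbb K^{m\times m}$, with $m\ge n$, define a second product of the same kind. The adjoints of $X\in\mathbb K^{n\times n}$ and $F\in\mathbb K^{m\times n}$ are
$$X^{[N]}=N^{-1}X^\#N,\qquad F^{[M,N]}=N^{-1}F^\#M .$$
We call $X$ *selfadjoint* if $X^{[N]}=X$, and *$r$-positive-definite* if its eigenvalues have positive real part. We call $A_F=F^{[M,N]}F$ the *Gram matrix* of $F$.

In a Euclidean space, a matrix of full column rank has the polar decomposition $F=WS$ with $S=A_F^{1/2}$. Both factors are real-analytic functions of $F$. This is what allows the decomposition to be applied to matrices that depend on parameters (see, e.g., [3]).

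For other products, negative eigenvalues of $A_F$ are an obstacle. The generalized polar decompositions of [5, 6] exclude them, and the $H$-polar decompositions of [2] restrict their Jordan structure. Sui and Gondolo [12] removed the obstacle on the set
$$\mathcal F=\mathcal F(M,N)=\{F\in\mathbb K^{m\times n}:\ (F^{[M,N]})^{[N,M]}=F,\ \det A_F\ne0\}.$$
They define a *generalized sign function* as a primary matrix function $\sigma$ with three properties for nonsingular $A$: the eigenvalues of $\sigma(A)$ have modulus one, $\sigma(A)A$ has no negative eigenvalue, and $\sigma(\bar A)=\overline{\sigma(A)}$. The derivative values of the stem function may be assigned freely. Every $F\in\mathcal F$ then factors as
$$F=WS,\qquad S=(\Sigma A_F)^{1/2},\qquad W^{[M,N]}W=\Sigma^{-1},\qquad \Sigma=\sigma(A_F). \tag{1}$$
They apply this decomposition in [13].

All three sign functions proposed in [12] give discontinuous factors, already for $M=N=\operatorname{diag}(1,-1)$ (Example 7.1). In this paper we ask whether a better choice of $\Sigma$ restores the regularity of the Euclidean decomposition. We assume that $\mathcal F\neq\emptyset$, and we retain all the conditions of [12] on the factors, except that $\Sigma$ need not come from a fixed primary function.

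A smooth choice turns out to exist for all $M$ and $N$. Each of three further requirements has an obstruction, which we identify exactly: that $\Sigma$ be involutory, that it be primary, or that it be analytic. For example, let $M=N$ be real symmetric or Hermitian of inertia $(p,q)$, with $p\ge q$. Then:

- exactly $q+1$ continuous branches are needed if $\Sigma^2=I$;
- some generalized sign function gives continuous factors if and only if $q\le1$;
- real-analytic factors exist if and only if $q=0$.

For balanced signatures we also find the optimal exponential rate of growth of continuous factors with the dimension.

To our knowledge these global questions have not been considered. The closest work we know is that of van der Mee, Ran and Rodman [9], on the stability of an individual $H$-polar decomposition under small perturbations, and that of Niemiec [10], on the continuity of the functional calculus of a fixed scalar function. The divided-difference argument in Theorem 4.2 is a structured version of an idea used in [10]. Counting continuous branches is in the spirit of Smale [11], and Lemma 6.1 uses the classical length–area method [1].

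Section 2 contains definitions and basic facts. Section 3 constructs the smooth decomposition. Section 4 treats involutory and primary signs, Section 5 analytic decompositions, and Section 6 the size of the factors. Section 7 gives comments and examples.

## 2. Definitions and basic facts

Logarithms and square roots of matrices are principal, and we use standard properties of matrix functions [4]. We write $E_\lambda\subseteq\mathbb C^n$ for a generalized eigenspace of the Gram matrix under discussion, and $\mathbb C_+$ for the open upper half-plane. In case (RB), the product is extended bilinearly to $\mathbb C^n$ when needed.

**Definition 2.1** (signed polar decomposition). A *signed polar decomposition* of $F\in\mathcal F$ is a factorization $F=WS$ over $\mathbb K$ in which $S$ is selfadjoint and $r$-positive-definite, and $W^{[M,N]}W=\Sigma^{-1}$, where $\Sigma$ commutes with $S$ and has all its eigenvalues on the unit circle.

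For selfadjoint $S$, commuting with $\Sigma$ is equivalent to the $N\Sigma$-selfadjointness required in [12].

**Proposition 2.2.** *The signed polar decompositions of $F\in\mathcal F$ correspond, through $S=e^{L/2}$, to the selfadjoint matrices $L\in\mathbb K^{n\times n}$ that commute with $A_F$ and whose eigenvalues $\ell$ on each $E_\lambda$ satisfy*
$$\operatorname{Re}\ell=\log|\lambda|,\qquad |\operatorname{Im}\ell|<\pi. \tag{2}$$

*Proof.* A decomposition gives $A_F=S\Sigma^{-1}S=\Sigma^{-1}S^2$. Hence $A_F$, $S$ and $\Sigma$ commute, and simultaneous triangularization gives (2) for $L=2\log S$. Conversely, put $S=e^{L/2}$, $W=FS^{-1}$ and $\Sigma=e^LA_F^{-1}$. ∎

**Definition 2.3** (selection). A *selection* on a subset of $\mathcal F$ assigns a signed polar decomposition to each matrix of the subset. It is *continuous*, *smooth* ($C^\infty$) or *analytic* (real-analytic) if $S$ has that property as a function of $F$. It is equivalent to ask this of $W$, $\Sigma$ or $L$.

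The *cosquare* of $N$ is $C=C_N=(N^\#)^{-1}N$. Direct computation gives
$$(F^{[M,N]})^{[N,M]}=C_M^{-1}FC_N,\qquad C^{[N]}=C^{-1}.$$
Thus $\mathcal F$ is open in the linear space $\{F:C_MF=FC_N\}$. Gram matrices of elements of $\mathcal F$ are selfadjoint, and selfadjoint matrices commute with $C$. They therefore preserve each generalized eigenspace $V_\mu\subseteq\mathbb C^n$ of $C$.

**Definition 2.4** (the numbers $\rho$ and $\nu$). Let $\rho$ be the largest number of distinct eigenvalues in $\mathbb C_+$ of a matrix $A_F$ with $F\in\mathcal F$. Let $\nu$ be the largest such number for a restriction $A_F|V_\mu$, over all $F\in\mathcal F$ and all $\mu$.

If $G\in\mathbb K^{n\times n}$ is nonsingular and commutes with $C$, then
$$FG\in\mathcal F,\qquad A_{FG}=G^{[N]}A_FG. \tag{3}$$
In particular, $Fg(A_F)$ has Gram matrix $A_Fg(A_F)^2$ whenever $g$ is holomorphic and nonzero near the spectrum, provided $g(\bar z)=\overline{g(z)}$ in cases (RB) and (SL).

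Two consequences will be used. First, taking $g=\pm i$ near the nonreal eigenvalues reverses their signs, so $\nu$ also bounds the number of distinct eigenvalues of $A_F|V_\mu$ in the lower half-plane. Second, in case (CB) all eigenvalues can be moved to distinct points of $\mathbb C_+$, so $A_F$ has at most $\rho$ distinct eigenvalues altogether.

For a complex matrix $X$, put
$$X'=\bar X\ \text{ in (RB)},\qquad X'=X^{[N]}\ \text{ in (SL)},\qquad X'=0\ \text{ in (CB)}.$$
In cases (RB) and (SL), this operation sends the spectral projector of $A_F$ for $\lambda$ to the one for $\bar\lambda$.

**Lemma 2.5.** *Let $F\in\mathcal F$, and let $P$ be the spectral projector of $A_F$ for some set of eigenvalues in $\mathbb C_+$. Call a complex matrix $B=PBP$ admissible if it commutes with $C$, is invertible on $\operatorname{range}P$, and, in the bilinear cases, is selfadjoint. There is a continuous map $B\mapsto F(B)\in\mathcal F$ on the admissible matrices such that*
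$$A_{F(B)}=B^2+(B^2)'+A_F(I-P-P').$$

*Proof.* Let $g(z)=z^{-1/2}$ near the eigenvalues belonging to $P+P'$, and $g=1$ near the others. The matrix $G=B+B'+I-P-P'$ is nonsingular, selfadjoint and defined over $\mathbb K$. By (3), $F(B)=Fg(A_F)G$ has the stated Gram matrix. ∎

## 3. A smooth sign

For real $\theta$, the function $\log(e^{i\theta}z)$ has its cut on the ray $R_\theta=\{-te^{-i\theta}:t\ge0\}$. Off $R_\theta\cup R_{-\theta}$, define
$$\ell_\theta(z)=\tfrac12\big(\log(e^{i\theta}z)+\log(e^{-i\theta}z)\big).$$
Then $\ell_\theta(\bar z)=\overline{\ell_\theta(z)}$, and $\ell_\theta(\lambda)$ satisfies (2). For $0<\theta<\pi$, the function $\ell_\theta$ equals $\log z$ on $|\arg z|<\pi-\theta$, and $\log(-z)$ on the remaining sector. It therefore corresponds to a sign with values $\pm1$.

Condition (2) is convex in $\ell$. So we may average these logarithms, with weights that vanish as an eigenvalue approaches a cut. Fix $0<\theta_0<\dots<\theta_n<\varepsilon<\pi$. For nonsingular $A\in\mathbb C^{n\times n}$, put
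$$d_j(A)=\sum_{\pm}\int_0^\infty\frac{dt}{|\det(A+te^{\pm i\theta_j}I)|^2},\qquad
\mathcal L(A)=\frac{\sum_j e^{-d_j(A)}\,\ell_{\theta_j}(A)}{\sum_j e^{-d_j(A)}}. \tag{4}$$
We have $d_j(A)=\infty$ exactly when the spectrum meets $R_{\theta_j}\cup R_{-\theta_j}$, and such terms are omitted.

**Theorem 3.1.** *The map $\mathcal L$ is defined and smooth on all nonsingular complex $n\times n$ matrices. It commutes with similarity, transposition and complex conjugation. For every $M$ and $N$, the formulas*
$$S=e^{\mathcal L(A_F)/2},\qquad W=FS^{-1},\qquad \Sigma=S^2A_F^{-1}$$
*define a smooth selection on $\mathcal F$, in which $S$ and $\Sigma$ are polynomials in $A_F$ with coefficients depending on $F$. If all eigenvalues of $A_F$ satisfy $|\arg\lambda|\le\pi-\varepsilon$, then $\Sigma=I$ and $S=A_F^{1/2}$.*

*Proof.* Each eigenvalue lies on at most one of the $n+1$ pairs of rays. Hence some $d_j(A)$ is finite, and the denominator in (4) is positive.

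Fix $j$, and let $\delta$ be the distance from the spectrum of $A$ to the $j$th pair of rays. Both $d_j$ and $\ell_{\theta_j}(A)$ are smooth where $\delta>0$. Let $A$ range over a compact set of nonsingular matrices, with $\delta$ positive and small. The determinants in (4) have modulus at least $\delta^n$, and at least $(t/2)^n$ for large $t$. So each partial derivative of $d_j$ is bounded by a constant times a power of $1/\delta$. The same holds for $\ell_{\theta_j}(A)$ and its derivatives, by Cramer's rule and the formula
$$\log B=\int_0^\infty\big((1+t)^{-1}I-(B+tI)^{-1}\big)\,dt .$$
On the other hand, one of the two determinants is $O(\delta)$ on an interval of length $\delta$. Hence $d_j\ge c/\delta$ for some $c>0$.

It follows that $e^{-d_j}$ and $e^{-d_j}\ell_{\theta_j}(A)$ tend to zero with all their derivatives as $\delta\to0$. Their extensions by zero are therefore smooth, and so is $\mathcal L$.

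The numbers $d_j$ are invariant under similarity, transposition and conjugation, and each $\ell_{\theta_j}$ commutes with these operations. Thus $\mathcal L(A_F)$ is selfadjoint and defined over $\mathbb K$. It is a polynomial in $A_F$, and its eigenvalue on $E_\lambda$ is a convex combination of the numbers $\ell_{\theta_j}(\lambda)$. Proposition 2.2 now applies. Under the last hypothesis, every $\ell_{\theta_j}(A_F)$ equals $\log A_F$. ∎

Thus the generalized polar decomposition of [5, 6] need only be modified when an eigenvalue enters an arbitrarily thin sector around the negative axis.

If $m=n$, then $FF^{[M,N]}=FA_FF^{-1}$. Since $\mathcal L$ commutes with similarity, there is also a smooth left decomposition $F=e^{\mathcal L(FF^{[M,N]})/2}\,W$ with the same $W$.

## 4. Involutory and primary signs

**Theorem 4.1.** *The least number of open sets that cover $\mathcal F$ and each carry a continuous selection with $\Sigma^2=I$ is $\rho+1$.*

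*Proof.* Choose $\rho+1$ distinct angles $\theta\in(0,\pi)$. Where the spectrum of $A_F$ misses $R_\theta\cup R_{-\theta}$, the matrix $L=\ell_\theta(A_F)$ gives a continuous selection with $\Sigma^2=I$. The spectrum meets at most $\rho$ of these pairs of rays. In cases (RB) and (SL) this holds because it is symmetric about the real axis, and in case (CB) because it has at most $\rho$ points. So $\rho+1$ sets suffice.

For the lower bound, assume $\rho\ge1$. Take $F$ whose Gram matrix has $\rho$ distinct eigenvalues in $\mathbb C_+$, with projectors $P_1,\dots,P_\rho$. Apply Lemma 2.5 to
$$B(t)=\sum_{j=1}^\rho r_je^{i\pi t_j/2}P_j,\qquad t\in[0,1]^\rho,$$
where the $r_j>0$ are distinct and each $r_j^2$ exceeds the spectral radius of $A_F$. For every $t$, the matrix $P_j+P_j'$ is a spectral projector of the resulting Gram matrix, so it commutes with $\Sigma$.

For a continuous involutory selection, $\operatorname{tr}\Sigma(P_j+P_j')$ is an integer, and hence is locally constant in $t$. Since $S^2$ has no negative eigenvalue, the restriction of $\Sigma$ to $\operatorname{range}(P_j+P_j')$ is $I$ when $t_j=0$ and $-I$ when $t_j=1$.

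Pull a given cover back to the cube. No connected component of any of its sets can meet two opposite faces. These components are relatively open, so finitely many of them cover the cube. Lebesgue's covering theorem [8] says that, in a finite open cover of $[0,1]^\rho$ with no member meeting two opposite faces, some point lies in $\rho+1$ members. These components belong to $\rho+1$ different sets of the original cover. ∎

**Theorem 4.2.** *Some generalized sign function makes the decomposition (1) continuous on $\mathcal F$ if and only if $\nu\le1$. In that case it can be chosen to make (1) smooth.*

*Proof.* IF: Let $\chi:[0,\pi]\to[0,\pi]$ be smooth, equal to $0$ on $[0,\pi/3]$ and to $\pi$ on $[2\pi/3,\pi]$. Define a stem function by
$$f(re^{\pm i\varphi})=e^{\mp i\chi(\varphi)},\qquad r>0,\quad 0\le\varphi\le\pi, \tag{5}$$
with all derivative values set to zero. Since $|\varphi-\chi(\varphi)|<\pi$, this gives a generalized sign function $\sigma$.

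Fix $\mu$ and $F_0\in\mathcal F$, and surround the eigenvalues of $A_{F_0}|V_\mu$ by small disjoint discs. For $F$ near $F_0$, the spectral projector $P$ of $A_F|V_\mu$ for each disc is analytic in $F$. On a disc with real center, $f$ is constant. A disc with nonreal center contains only one distinct eigenvalue, because $\nu\le1$. That eigenvalue equals $\operatorname{tr}(A_FP)/\operatorname{tr}P$, which is analytic in $F$. Hence $\sigma(A_F)|V_\mu$ is smooth for every $\mu$.

ONLY IF: Suppose that $\nu\ge2$ and that $\sigma$, with stem function $f$, gives a continuous selection. Take $F$ and $\mu$ such that $A_F|V_\mu$ has two distinct eigenvalues in $\mathbb C_+$. Let $P_1,P_2$ be the corresponding spectral projectors of $A_F$, and put $P=P_1+P_2$.

The matrix $C$ has a right eigenvector $x=P_1x$ and a left eigenvector $y^T=y^TP_2$, both for the eigenvalue $\mu$. Then $X=xy^T$ commutes with $C$. Put $Y=X$ in case (SL), and $Y=X+X^{[N]}$ in the bilinear cases. The matrix $Y=PYP$ is nonzero, commutes with $C$, and maps the range of each of $P_1,P_2$ into the range of the other.

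One of these ranges contains a vector $v$ with $Yv\ne0$ and $Y^2v=cv$ for some $c$. Indeed, if $Y$ is not nilpotent, take an eigenvector of $Y^2$ for a nonzero eigenvalue. Otherwise, start from a vector in one of the ranges that $Y$ does not annihilate, and apply $Y$ until $Y^2v=0\ne Yv$. Renumber so that $v=P_1v$.

Fix $\lambda\in\mathbb C_+$. For small complex $h$, put
$$D(h)=a_+P_1+a_-P_2+Y,\qquad a_\pm=\lambda+\tfrac h2\pm\sqrt{\tfrac{h^2}4-c},$$
with a continuous choice of the root (namely $h/2$ if $c=0$). After scaling $Y$ down, $D(h)$ is close to $\lambda P$. Its square root on $\operatorname{range}P$ is then admissible and continuous in $h$.

Lemma 2.5 gives a continuous family in $\mathcal F$ whose Gram matrices act on $\operatorname{span}(v,Yv)$ as
$$\begin{pmatrix}a_+&c\\1&a_-\end{pmatrix}.$$
This matrix has eigenvalues $\lambda$ and $\lambda+h$. For $h\ne0$, the $(2,1)$ entry of $\Sigma$ on this plane is therefore
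$$\frac{f(\lambda+h)-f(\lambda)}{h}.$$
By continuity it has a limit as $h\to0$. So $f$ is holomorphic on $\mathbb C_+$, and since $|f|=1$, it is constant there.

Now apply Lemma 2.5 to $B=e^{i\varphi/2}P$ with $0\le\varphi\le\pi$. Then $\Sigma P=f(e^{i\varphi})P$, so continuity gives $f(1)=f(-1)$. But the definition of a generalized sign function forces $f(1)=1$ and $f(-1)=-1$. ∎

## 5. Analytic decompositions

Write $N_1\cong N_2$ if $N_2=Q^\#N_1Q$ for a nonsingular $Q$ over $\mathbb K$. Replacing $M$ and $N$ by congruent matrices is a change of bases, and does not affect the existence of selections. A matrix $H$ of positive size is a *summand* of $N$ if $N\cong H\oplus N_1$, where $N_1$ may be absent. A matrix with no smaller summand is *indecomposable*.

We use three consequences of the canonical forms for real congruence, complex congruence and \*congruence [7]. Jordan blocks are always taken over $\mathbb C$.

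- **(H1)** A nonsingular matrix is congruent to a direct sum of indecomposable matrices, which are unique up to order and congruence.
- **(H2)** If the cosquares of indecomposable matrices $N_0$ and $N_1$ have a Jordan block in common, then $N_1\cong\pm N_0$.
- **(H3)** No Jordan block is repeated in the cosquare of an indecomposable matrix, with one exception: in the bilinear cases, $J_s((-1)^s)$ occurs either exactly twice or not at all.

The first lemma does not assume that $\mathcal F$ is nonempty.

**Lemma 5.1.** *The set $\mathcal F(M,N)$ is nonempty if and only if every Jordan block occurs in $C_M$ at least as often as in $C_N$.*

*Proof.* IF: By (H1) and (H2), the indecomposable summands of $N$ can be matched, up to sign, with distinct summands of $M$. The resulting inclusion $F$ satisfies $C_MF=FC_N$, and $A_F$ is a direct sum of matrices $\pm I$.

ONLY IF: For $F\in\mathcal F$, the matrix $FA_F^{-1}F^{[M,N]}$ is an $M$-selfadjoint projector onto $\operatorname{range}F$. It commutes with $C_M$, and the restriction of $C_M$ to its range is similar to $C_N$. ∎

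**Lemma 5.2.** *For each $k\geq1$ there are polynomials $g_\xi(z)$ and $\tilde g_\xi(z)$ of bounded degree, with coefficients real-analytic in $\xi\in(\mathbb C\setminus\{0\})^k$, such that*
$$\tilde g_\xi(\xi_j)=\overline{g_\xi(\xi_j)},\qquad \operatorname{Re}\big(\xi_j\,g_\xi(\xi_j)\big)>0\qquad(1\le j\le k). \tag{6}$$
*Their coefficients are unchanged when the entries of $\xi$ are permuted, and are conjugated when $\xi$ is conjugated.*

*Proof.* For a nonempty $\alpha\subseteq\{1,\dots,k\}$, put
$$p_\alpha(z)=\prod_{i\in\alpha}(z-\xi_i),\qquad r_\alpha=\prod_{i\in\alpha,\ j\notin\alpha}(\xi_i-\xi_j).$$
The resultant identity gives $r_\alpha=u_\alpha p_\alpha+v_\alpha p_{\alpha^c}$, where $u_\alpha,v_\alpha$ are polynomials in $z$ and $\xi$, and empty products equal $1$. The polynomial $q_\alpha=\bar r_\alpha v_\alpha p_{\alpha^c}$ takes the value $|r_\alpha|^2$ at $\xi_j$ for $j\in\alpha$, and the value $0$ for $j\notin\alpha$.

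Set $g_\xi=\sum a_\alpha q_\alpha$ and $\tilde g_\xi=\sum\bar a_\alpha q_\alpha$. The equalities in (6) hold for any coefficients $a_\alpha$. The inequalities are open in $(\xi,a)$ and convex in $a$. They can be met at each $\xi$: take $a_\alpha=\bar\xi_i$ when $\alpha=\{j:\xi_j=\xi_i\}$, and $a_\alpha=0$ otherwise.

A partition of unity now gives a continuous solution $a(\xi)$. By Whitney's theorem [14], a continuous function on an open subset of a Euclidean space can be approximated by a real-analytic one within any positive continuous error. So there is a real-analytic solution.

Finally, average both polynomials over the finite group generated by the permutations of $\xi$ and the operation $g_\xi(z)\mapsto\overline{g_{\bar\xi}(\bar z)}$. This preserves (6). ∎

**Theorem 5.3.** *Suppose $\mathcal F\ne\emptyset$. There is an analytic selection on $\mathcal F$ if and only if $M$ and $N$ have no common summand of the form $N_0\oplus(-N_0)$.*

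*Proof.* IF: We proceed in three steps.

*Step 1. If $\lambda\ne\lambda'$ are eigenvalues of a Gram matrix $A=A_F$ and $\lambda$ is not real, then $C|E_\lambda$ and $C|E_{\lambda'}$ have no Jordan block in common.*

Let $U_\lambda$ be $E_\lambda$ in case (CB), $E_\lambda+E_{\bar\lambda}$ in case (SL), and the space of real vectors in $E_\lambda+E_{\bar\lambda}$ in case (RB). The spectral projectors onto these spaces are selfadjoint. So distinct spaces $U_\lambda$ are orthogonal on both sides for each of the forms
$$[x,y]_N\qquad\text{and}\qquad [Fx,Fy]_M=[x,Ay]_N .$$
Let $N_\lambda$ and $M_\lambda$ be the matrices of these two forms on $U_\lambda$. Both have cosquare $C|U_\lambda$, since $A^\#N=NA$. Summing over the distinct spaces, we have $N\cong\bigoplus N_\lambda$. Also $\bigoplus M_\lambda$ is a summand of $M$, by the selfadjoint projector in the proof of Lemma 5.1.

For nonreal $\lambda$, multiplication by $i$ on $E_\lambda$, together with $-i$ on $E_{\bar\lambda}$ in cases (RB) and (SL), reverses the sign of both forms. Thus
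$$N_\lambda\cong-N_\lambda,\qquad M_\lambda\cong-M_\lambda. \tag{7}$$

Suppose a block $J$ is shared, and let $N_0$ be an indecomposable matrix whose cosquare contains $J$. If $U_{\lambda'}\ne U_\lambda$, then $N_{\lambda'}$ has a summand $\pm N_0$ by (H2). By (H2) and (7), $N_\lambda$ has a summand of the opposite sign.

If $U_{\lambda'}=U_\lambda$, then $J$ occurs at least twice in $C|U_\lambda$. In case (RB), an exceptional block occurs at least four times, by (H3) applied to the complex bilinear forms on $E_\lambda$ and $E_{\bar\lambda}$. So $N_\lambda$ has at least two summands congruent to $\pm N_0$. By (7) and (H1), they can be taken with opposite signs.

In both situations $N_0\oplus(-N_0)$ is a summand of $N$. The same argument applies to $M$, contrary to the hypothesis.

*Step 2. There is a fixed splitting $\mathbb C^n=V^{\mathrm r}\oplus V^{\mathrm c}$ such that $A_F|V^{\mathrm r}$ has real spectrum, and the eigenvalues of $A_F|V^{\mathrm c}$ can be listed as analytic functions on $\mathcal F$.*

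Say that an eigenvalue $\mu$ of $C$ has *real type* if $|\mu|=1$ in case (SL), and if $|\mu|=1$ or $\mu\in\mathbb R$ in case (RB). In case (CB), no eigenvalue has real type. Let $V^{\mathrm r}$ be the sum of the $V_\mu$ of real type, and $V^{\mathrm c}$ the sum of the others. Since $C^{[N]}=C^{-1}$, the two associated projectors are selfadjoint and defined over $\mathbb K$.

Suppose $C|E_\lambda$ contains $J_s(\mu)$. In case (SL), the form pairs $E_\lambda$ nondegenerately with $E_{\bar\lambda}$ and is preserved by $C$. So $C|E_{\bar\lambda}$ contains $J_s(1/\bar\mu)$. In case (RB), $C|E_{\bar\lambda}$ contains $J_s(\bar\mu)$ by conjugation. It then also contains $J_s(1/\bar\mu)$, because it preserves a nondegenerate bilinear form. If $\mu$ has real type, Step 1 therefore forces $\lambda$ to be real.

Now let $\mu$ be not of real type, and let $\Pi_\mu$ denote the spectral projectors of $C$. In cases (CB), (SL) and (RB) respectively, put
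$$Z=iI,\qquad Z=i(\Pi_\mu-\Pi_{1/\bar\mu}),\qquad Z=i(\Pi_\mu+\Pi_{1/\mu}-\Pi_{\bar\mu}-\Pi_{1/\bar\mu}).$$
This matrix is selfadjoint, defined over $\mathbb K$, and a polynomial in $C$. For real $t$, the Gram matrix of $Fe^{tZ}$ equals $e^{2it}A_F$ on $V_\mu$. Choose $t$ so that its eigenvalues there are nonreal. Step 1 then shows that all blocks $J_s(\mu)$ of a given size $s$ lie in a single space $E_\lambda$.

Consider the space
$$\frac{\ker(C-\mu I)\cap\operatorname{range}(C-\mu I)^{s-1}}{\ker(C-\mu I)\cap\operatorname{range}(C-\mu I)^{s}},$$
which does not depend on $F$. It is the direct sum of the corresponding spaces for the restrictions $C|E_\lambda$, and the dimension of each counts the blocks $J_s(\mu)$ in that restriction. When it is nonzero, the map induced on it by $A_F$ therefore has a single eigenvalue. That eigenvalue is a normalized trace, and hence is analytic in $F$.

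Repeat each such function $s$ times for each block $J_s(\mu)$ of $C$. This gives an analytic list $\xi(F)$ of the eigenvalues of $A_F|V^{\mathrm c}$, with multiplicities.

*Step 3. Construction of the selection.*

With $A=A_F$, $\xi=\xi(F)$ and the polynomials of Lemma 5.2, define
$$\Sigma=A(A^2)^{-1/2}\ \text{ on }V^{\mathrm r},\qquad \Sigma=g_\xi(A)\big(g_\xi(A)\tilde g_\xi(A)\big)^{-1/2}\ \text{ on }V^{\mathrm c}.$$
The matrices under the square roots have positive eigenvalues, so $\Sigma$ is analytic in $F$. It commutes with $A$ and has eigenvalues of modulus one. By (6), $\Sigma A$ is $r$-positive-definite.

In cases (RB) and (SL), $\bar\xi$ is a permutation of $\xi$, so $g_\xi$ and $\tilde g_\xi$ have real coefficients. In all three cases $\Sigma$ is thus selfadjoint and defined over $\mathbb K$. Hence $L=\log(\Sigma A)$ gives an analytic selection.

ONLY IF: Suppose $M=H\oplus M_1$ and $N=H\oplus N_1$, where $H=N_0\oplus(-N_0)$ and $N_0$ is $d\times d$. Suppose also that an analytic selection exists. By Lemma 5.1 there is $F_1\in\mathcal F(M_1,N_1)$, which has no columns if $N_1$ is absent. Scale it so that its Gram matrix has spectral radius less than $1$. Put
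$$T(z)=\frac12\begin{pmatrix}(z+1)I_d&(z-1)I_d\\(1-z)I_d&-(z+1)I_d\end{pmatrix}. \tag{8}$$
Then $T(z)^2=zI$. The matrix $T(z)$ is $H$-selfadjoint for real $z$, and for all complex $z$ in case (CB). Consider
$$F(a)=\big(aI+T(z)\big)\oplus F_1,\qquad z=a^2-4 .$$
Here $a$ ranges over a small neighborhood of $[-1,2]$, taken in $\mathbb C$ in case (CB) and in $\mathbb R$ otherwise.

The first block of the Gram matrix is $(aI+T(z))^2$. Its eigenvalues $\lambda_\pm=(a\pm\sqrt z)^2$ have modulus close to $4$. So $F(a)\in\mathcal F$, and the selected matrix $L$ splits as $L_0\oplus L_1$. The function
$$\tau(a)=\operatorname{tr}\big(L_0T(z)\big)/d$$
is real-analytic. If $a\ne0$ and $z\ne0$, then
$$\tau(a)=\sqrt z\,(\ell_+-\ell_-), \tag{9}$$
where $\ell_\pm$ is the mean of the eigenvalues of $L$ on $E_{\lambda_\pm}$. These means satisfy (2).

Near $a=2$, define
$$\tau_0(a)=2\sqrt z\,\log\frac{a+\sqrt z}{a-\sqrt z}.$$
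This is even in $\sqrt z$, hence holomorphic in $a$. By (2) and (9), $(\tau-\tau_0)/\sqrt z$ is purely imaginary for small $z\ne0$. We claim that $\tau=\tau_0$ near $2$.

In cases (RB) and (SL), the trace of a product of two selfadjoint matrices is real. So $\tau$, $\tau_0$ and $\sqrt z$ are all real for $a>2$. This gives $\tau=\tau_0$ there, and the claim follows by analyticity.

In case (CB), use $z$ as a local coordinate and put $u=\tau-\tau_0$. Since $u^2/z$ is real,
$$u^2\bar z=\bar u^2z .$$
If $u$ were not identically zero, the lowest homogeneous part of its Taylor series would satisfy the same identity in $\mathbb C[z,\bar z]$. The highest power of $z$ dividing the left side would be even, and the one dividing the right side would be odd. This proves the claim.

Put $a=2\cos t$ and $\sqrt z=2i\sin t$. The claim says that $\tau(2\cos t)=-8t\sin t$ for small $t$. By analyticity, this holds for $0\le t\le2\pi/3$. At $t=2\pi/3$, equation (9) gives $\ell_+-\ell_-=8\pi i/3$, which contradicts $|\operatorname{Im}\ell_\pm|<\pi$. ∎

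## 6. Size of the factors

In this section $m=n$, the norm is the spectral norm, and $\kappa>1$. Put
$$\mathcal F_\kappa=\{F\in\mathcal F:\ \|F\|\le\kappa,\ \|F^{-1}\|\le\kappa\}.$$
In a Euclidean space, $\|S\|\le\kappa$ on $\mathcal F_\kappa$ in every dimension. To treat indefinite products we need two lemmas. The first finds a good cut for the logarithm.

**Lemma 6.1.** *If $A\in\mathbb C^{n\times n}$ and $\|A\|,\|A^{-1}\|\le\kappa^2$, then some ray $R_\theta$ misses the spectrum of $A$ and satisfies*
$$\sup_{z\in R_\theta}\|(zI-A)^{-1}\|<\beta:=6n\kappa^{n+2}. \tag{10}$$

*Proof.* Put $\eta=2\log\kappa+1/n$ and $\Omega=\{e^{-\eta}<|z|<e^\eta\}$. Outside $\Omega$, Neumann series give $\|(zI-A)^{-1}\|\le2n\kappa^2$.

Let $u$ be the sum of the $n$ Green functions of $\Omega$ with poles at the eigenvalues of $A$, each having singularity $-\log|z-\lambda|$. Then $u+\log|\det(zI-A)|$ is harmonic in $\Omega$. By Cramer's rule, $\log\|(zI-A)^{-1}\|-u$ extends to a subharmonic function there. The maximum principle gives
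$$\|(zI-A)^{-1}\|\le2n\kappa^2e^{u(z)}\qquad(z\in\Omega).$$

Choose a regular value $t$ of $u$ with $n\eta/2<t<n\eta/2+1/2$, and put $v=\min(u,t)$. By Green's formula, the Dirichlet integral of $v$ is $2\pi nt$.

Suppose every ray contained a point of $\Omega$ where $u\ge t$. In the conformal coordinates $\log z=x+iy$, the function $v$ would rise from $0$ to $t$ and return to $0$ on each horizontal segment. By Cauchy–Schwarz,
$$2\pi nt\ge\int_0^{2\pi}\!\!\int_{-\eta}^{\eta}|\partial_xv|^2\,dx\,dy\ge2\pi\,\frac{(2t)^2}{2\eta}.$$
This contradicts $t>n\eta/2$. So $u<t<n\log\kappa+1$ on some ray, and (10) follows because $2e<6$. ∎

The second lemma shows that continuity forces $L$ to agree with a logarithm, up to a constant, on a Jordan block.

**Lemma 6.2.** *Let $M=N$ be a real symmetric matrix, in any of the three cases, and let a continuous selection on $\mathcal F$ be given. If a nonreal eigenvalue $\lambda$ of $A=A_F$ has a single Jordan block, then $L|E_\lambda-\log(A|E_\lambda)$ is scalar. Consequently, on $E_\lambda$,*
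$$S=s_\lambda(A/\lambda)^{1/2}\qquad\text{with}\qquad|s_\lambda|=|\lambda|^{1/2}. \tag{11}$$

*Proof.* We use induction on $k=\dim E_\lambda$, for all $F$ at once. The case $k=1$ is trivial, so let $k\ge2$ and $E=E_\lambda$.

Let $\mathcal H$ be the complex space of selfadjoint operators on $E$ in the bilinear cases, and of all operators on $E$ in case (SL). The trace form is nondegenerate on $\mathcal H$. The powers $I,D_0,\dots,D_0^{k-1}$ of $D_0=A|E$ are linearly independent elements of $\mathcal H$. Hence
$$D\mapsto(\operatorname{tr}D,\dots,\operatorname{tr}D^k)$$
is a submersion from $\mathcal H$ to $\mathbb C^k$ at $D_0$. For small complex $h$, there is therefore a nonderogatory $D_h\in\mathcal H$ with characteristic polynomial $(z-\lambda)^{k-1}(z-\lambda-h)$, and $D_h\to D_0$ as $h\to0$.

Extend $\Delta=D_h-D_0$ by zero on the other generalized eigenspaces, and put $A_h=A+\Delta+\Delta'$. This matrix is selfadjoint and defined over $\mathbb K$. The matrix $G_h=(A^{-1}A_h)^{1/2}$ satisfies $G_h^{[N]}=AG_hA^{-1}$. Since $C=I$, equation (3) shows that $FG_h$ has Gram matrix $A_h$. Also $FG_h\to F$.

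The matrix $L_h$ selected at $FG_h$ preserves $E$ and commutes with $D_h$ there. Thus
$$L_h|E-\log D_h=\sum_{j=0}^{k-1}c_j(h)(D_h-\lambda I)^j,\qquad c_j(h)\to c_j(0).$$
For $h\ne0$, the induction hypothesis gives $c_j(h)=0$ for $1\le j\le k-2$. By (2), the eigenvalues $c_0(h)$ and $c_0(h)+c_{k-1}(h)h^{k-1}$ of this operator are purely imaginary. So $\operatorname{Re}\big(c_{k-1}(h)h^{k-1}\big)=0$. Letting $h\to0$ along all directions gives $c_{k-1}(0)=0$, and the other $c_j(0)$ with $j\ge1$ vanish by continuity. ∎

**Theorem 6.3.** *Fix $\kappa>1$.*

*(a) If $M$ and $N$ are $n\times n$ matrices that are unitary in the Euclidean sense, then there is a smooth selection on $\mathcal F$, depending on $\kappa$, such that*
$$\|S\|,\ \|S^{-1}\|\le70\,n\,\kappa^{n+5}\qquad\text{on }\mathcal F_\kappa .$$

*(b) Let $M=N=I_{\lceil n/2\rceil}\oplus(-I_{\lfloor n/2\rfloor})$, in any of the three cases. Let $\gamma_n$ be the infimum of $\max_{\mathcal F_\kappa}\|S\|$ over all continuous selections on $\mathcal F$. Then*
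$$\lim_{n\to\infty}\gamma_n^{1/n}=\kappa .$$
*The limit is the same for smooth selections, and the same with $\|W\|$ in place of $\|S\|$.*

*Proof.* (a) Let $\mathcal U_\theta\subseteq\mathcal F$ be the open set on which $A_F$ satisfies (10). By Lemma 6.1, these sets cover $\mathcal F_\kappa$. In cases (RB) and (SL), the resolvent of $A_F$ has equal norms at $z$ and $\bar z$, so $\mathcal U_\theta=\mathcal U_{-\theta}$.

On $\mathcal U_\theta$, take $L=\ell_\theta(A_F)$ in those two cases, and $L=\log(e^{i\theta}A_F)$ in case (CB). On $\mathcal F\setminus\mathcal F_\kappa$, take $L=\mathcal L(A_F)$. Combine these choices by a smooth partition of unity. They are polynomials in $A_F$ satisfying (2), so the result is a smooth selection.

For $F\in\mathcal F_\kappa$ we then have $S=f(A_F)$, where
$$f(z)=\exp\Big(\tfrac12\sum_jw_j\log(e^{i\theta_j}z)\Big),\qquad w_j\ge0,\quad\sum_jw_j=1 .$$
The sum is finite, and every $R_{\theta_j}$ satisfies (10). On the annulus $\Omega$ of Lemma 6.1, we have $|f^{\pm1}|\le e^{\eta/2}$. The jump of $f^{\pm1}$ across $R_{\theta_j}$ has modulus at most $\pi w_je^{\eta/2}$.

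Apply Cauchy's formula on $\Omega$ cut along these rays. The two circles have total length at most $4\pi e^\eta$, and each cut has length at most $e^\eta$. The resolvent norm is at most $\beta$ on all of them. Hence
$$\|S^{\pm1}\|\le\frac{\beta e^{\eta/2}}{2\pi}\,(4\pi e^\eta+\pi e^\eta)\le15e^{3/2}n\kappa^{n+5}\le70\,n\kappa^{n+5}.$$

(b) The upper bounds follow from (a) and $\|W\|\le\kappa\|S^{-1}\|$. For the lower bounds, fix $k\ge2$ and $1<\omega<\kappa^2$. Choose $\epsilon>0$ with
$$[\omega^{-1}-\epsilon,\ \omega+\epsilon]\subseteq[\kappa^{-2},\kappa^2].$$
For large $n$, let $d$ be the largest odd integer with $2dk\le n$, and put $r=2d$.

*The test matrix.* Index the standard basis of $\mathbb R^r$ modulo $r$. Let $Ue_j=u_je_{j+1}$, where $u_j=\omega$ for $0\le j<d$ and $u_j=\omega^{-1}$ for $d\le j<r$, except that $u_{(d-1)/2}=-\omega$. Then $U^r=-I$ and $u_j=u_{d-1-j}$.

Let $Be_j=e_{d-j}$. Let $J$ be the $k\times k$ lower shift, and $Z$ the $k\times k$ reversal matrix. Put
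$$A=I_k\otimes U+\epsilon\,J\otimes e_0e_d^T,\qquad H=Z\otimes B .$$
Both $H$ and $HA$ are real symmetric, and $H$ is orthogonal. The singular values of $A$ lie in $[\kappa^{-2},\kappa^2]$. Its eigenvalues are the roots of $z^r=-1$, none of which is real.

The path $H(\cos\varphi\,I+\sin\varphi\,A)$, $0\le\varphi\le\pi$, joins $H$, $HA$ and $-H$ through nonsingular symmetric matrices. So $H$ and $HA$ have signature zero. With $D=I_{dk}\oplus(-I_{dk})$, the spectral theorem gives
$$H=Q^TDQ,\qquad HA=G^TDG,$$
where $Q$ is real orthogonal, $G$ is real, and $\|G^{\pm1}\|\le\kappa$. For the form $D$, the matrix $GQ^T$ has Gram matrix $QAQ^T$.

Adjoining an identity block and permuting coordinates gives $F\in\mathcal F_\kappa$ whose Gram matrix is orthogonally similar to $A\oplus I$. We compute in the corresponding orthonormal basis.

*The resolvent.* We have
$$(zI-U)^{-1}=\frac1{z^r+1}\sum_{j=0}^{r-1}z^{r-1-j}U^j .$$
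For $0\le j<r$, the entry of $(zI-A)^{-1}$ in block $(k,1)$ and position $(d,d-j)$ is therefore
$$(-\epsilon\omega^d)^{k-1}\,b_j\,\frac{z^{a_j}}{(z^r+1)^k}, \tag{12}$$
where
$$a_j=(k-1)(d-1)+r-1-j,\qquad b_j=e_d^TU^je_{d-j},\qquad |b_j|=\omega^{\min(j,r-j)}\ge1 .$$
The poles in (12) have order $k$, so each eigenvalue of $A$ has a single Jordan block. By Lemma 6.2, every continuous selection satisfies (11) at these eigenvalues, with $|s_\lambda|=1$.

*The estimate.* The corresponding entry of $S$ is the sum over $\lambda$ of the residues at $\lambda$ of (12) multiplied by $s_\lambda(z/\lambda)^{1/2}$. The substitution $w=(z/\lambda)^r$ shows that it equals
$$(-\epsilon\omega^d)^{k-1}b_j\,\frac{(-1)^k}{r}\binom{x_j}{k-1}\sum_{\lambda^r=-1}s_\lambda\lambda^{a_j+1},\qquad x_j=\frac{a_j+3/2}{r}-1 .$$
Each $x_j$ is at distance at least $1/(2r)$ from the integers. So the binomial coefficient has modulus at least $(2r)^{1-k}/(k-1)!$. The $a_j$ are $r$ consecutive integers, so by Parseval's identity the last sum has modulus at least $\sqrt r\geq1$ for some $j$. Therefore
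$$\|S\|\ge\frac1{r\,(k-1)!}\Big(\frac{\epsilon\,\omega^d}{2r}\Big)^{k-1}. \tag{13}$$
The same computation with exponent $-1/2$ gives (13) for $\|S^{-1}\|$, and $\|W\|\ge\|S^{-1}\|/\kappa$.

Since $d=n/(2k)+O(1)$, we obtain $\liminf\gamma_n^{1/n}\ge\omega^{(k-1)/(2k)}$, and likewise for $W$. Now let $k\to\infty$ and $\omega\to\kappa^2$. ∎

## 7. Comments and examples

### 7.1. Comments and examples on Theorems 4.1, 4.2 and 5.3

For the classical products with $M=N$, the cosquare is $\pm I$, so $\rho=\nu$. With $J_{2k}=\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix}$, the theorems give the following conditions for a selection on all of $\mathcal F$. A smooth selection exists in every row.

| Product | $\rho=\nu$ | Continuous with $\Sigma^2=I$ | Continuous with primary $\sigma$ | Analytic |
|---|---|---|---|---|
| $I_p\oplus(-I_q)$, $p\ge q$, (RB) or (SL) | $q$ | $q=0$ | $q\le1$ | $q=0$ |
| $I_n$, (CB) | $n$ | never | $n=1$ | $n=1$ |
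| $J_{2k}$, (RB) | $\lfloor k/2\rfloor$ | $k=1$ | $k\le3$ | $k=1$ |
| $J_{2k}$, (CB) | $k$ | never | $k=1$ | $k=1$ |

In the first row, $\rho\le q$ because the sum of the $E_\lambda$ with $\lambda\in\mathbb C_+$ is neutral for the Hermitian form. In the last two rows, the upper bounds hold because each $E_\lambda$ has even dimension. In case (CB), the bounds are attained by direct sums of scalar blocks. In the other cases, they are attained by placing blocks $aI+T(-1)$, with distinct $a>0$, on summands $N_0\oplus(-N_0)$.

**Example 7.1.** Let $M=N=\operatorname{diag}(1,-1)$ define a real bilinear product. The first two sign functions of [12] are involutory, so they give discontinuous factors by Theorem 4.1.

The third has stem function $\bar\lambda/|\lambda|$. Take $T(z)$ from (8) with $d=1$, and put $F=(I+T(z))^{1/2}$ for small real $z$. Then $A_F$ has eigenvalues $1\pm\sqrt z$, and
$$\Sigma=I\quad(z\ge0),\qquad \Sigma=\frac{I-T(z)}{\sqrt{1-z}}\quad(z<0).$$
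Since $T(0)\ne0$, this is discontinuous as well. In contrast, the stem function (5) gives smooth factors for Lorentz products in every dimension.

**Example 7.2.** Let $M=N$ in case (CB). Here $-N_0\cong N_0$, so an analytic selection exists exactly when the indecomposable summands of $N$ are pairwise noncongruent. Also $\nu\le1$ exactly when their cosquares have pairwise disjoint spectra. This follows from the orthogonality of the spaces $E_\lambda$ in one direction, and by taking $F$ scalar on each summand in the other. For
$$N=(1)\oplus\begin{pmatrix}0&0&1\\0&-1&-1\\1&1&0\end{pmatrix},$$
the cosquare has Jordan form $J_1(1)\oplus J_3(1)$. Thus an analytic selection exists, although no generalized sign function gives a continuous one. Together with the Lorentz case, this shows that neither of the conditions in Theorems 4.2 and 5.3 implies the other.

### 7.2. Comments on Theorem 6.3

In case (CB), the product in Theorem 6.3(b) is congruent to $I_n$ by a diagonal unitary matrix. The rate $\kappa$ therefore also holds for the product $x^Ty$ on $\mathbb C^n$.

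The Gram matrices used for the lower bound have all their eigenvalues on the unit circle. Each test matrix thus has the signed polar decomposition $W=F$, $S=I$. At these matrices, it is continuity that forces the exponentially large factor in (13). We have not determined the optimal worst-case growth for discontinuous selections, or for unbalanced signatures.
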